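# Taking the Logarithm First in Kernel Smoothed Multitaper Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single frequency, averaging the logarithms of $K$ eigenspectra gives asymptotically $\pi^2/6$ times the variance of the logarithm of their average. We determine how much of this loss survives kernel smoothing with halfwidth $h$. The series is Gaussian of length $N$, its spectrum is bounded and locally log-Lipschitz, and $K\to\infty$ with $K=o(Nh)$ and $K^2=o(N/h)$. For sinusoidal tapers the factor falls to $1.0462\ldots$. For the first $K\sim 2NW$ Slepian tapers, each of concentration at least $1/2$, it falls to $1$. The Slepian limit also holds for the median and for every scale equivariant rule that is asymptotically linear in $L^4$. One-sided kernels are allowed if they stop slightly short of the discontinuity. In an example with a large spectral range, taking logarithms first retains the factor $1$, while averaging first is inconsistent.

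## §1. Introduction

Let $x_1,\dots,x_N$ be a real, zero-mean, stationary Gaussian series with spectral density $S$, and let $\theta=\ln S$. For real orthonormal tapers $\nu^{(1)},\dots,\nu^{(K)}$, the eigenspectra are $|y_k(f)|^2$, where
$$y_k(f)=\sum_n\nu^{(k)}_nx_ne^{-2\pi inf}.$$
Sidorenko and Riedel [12, 13] estimate $\theta$ by averaging the eigenspectra, taking the logarithm, and smoothing in frequency. They prefer this to averaging the logarithms, which inflates the variance by a factor tending to $\pi^2/6$. That comparison is made before smoothing. We ask what remains of it afterwards, for the geometric mean and for other ways of combining eigenspectra.

The answer depends on the tapers. Under the assumptions of Sections 2–4, the limiting variance factors are as follows.

| Rule | One frequency | Smoothed, sinusoidal | Smoothed, Slepian |
|---|---|---|---|
| Arithmetic mean | 1 | 1 | 1 |
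| Geometric mean | 1.645 | 1.046 | 1 |
| Median | 2.081 | 1.077 | 1 |

Averaging before the logarithm is also the basis of [5, 16]. Covariances of logarithms of periodograms are computed in [3, 10], and nonlinear averages over tapers have been tried in time-frequency analysis [17]. The risk bounds for Slepian tapers in [1, 8] concern the arithmetic mean. We know of no earlier evaluation of the smoothed variance for the other rules.

## §2. Variance of a smoothed rule

Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. A *rule* is a sequence of functions $F=F_K$ on $(0,\infty)^K$ with $F(c\xi)=F(\xi)+\ln c$, centered so that $\mathbf EF(\xi)=0$. It is *regular*, with influence function $\phi$, if $\mathbf E\phi(\xi_1)=0$, $\mathbf E\phi(\xi_1)^4<\infty$, and
$$\Big\|F(\xi)-\frac1K\sum_k\phi(\xi_k)\Big\|_4=o(K^{-1/2}).$$

Expand $\phi=\sum_{m\ge1}a_mL_m$ in Laguerre polynomials. The variance factor at one frequency is $v=\sum a_m^2$. We always have $a_1=-1$. Indeed, $F-\ln\sum\xi_k$ is independent of $\sum\xi_k$, so $\mathbf{Cov}[F,\sum\xi_k]=1$.

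The three rules in the table are the centered logarithms of:

- the arithmetic mean, with $\phi(x)=x-1$;
- the geometric mean, with $\phi(x)=\ln x+\gamma$ and $a_m=-1/m$, where $\gamma$ is Euler's constant;
- the median $\xi_{(\lceil K/2\rceil)}$, with $\phi(x)=\operatorname{sgn}(x-\ln2)/\ln2$ and $a_m=-L^{(1)}_{m-1}(\ln2)/m$.

The second is exactly linear. For the first and third, the delta method and Bahadur's representation [2] give a remainder $o_P(K^{-1/2})$. Chernoff bounds show that $\sqrt K$ times the remainder has bounded eighth moment, so both are regular.

We use the grid of [13], $f_j=j\Delta$ with $\Delta=1/(2N+2)$. The smoothed estimate and its noiseless counterpart are
$$T_F=\sum_jw_jF\big(|y_1(f_j)|^2,\dots,|y_K(f_j)|^2\big),\qquad T_0=\sum_jw_j\theta(f_j),$$
where $w_j=(\Delta/h)\,\kappa((f_j-f)/h)$. With a kernel for the $q$th derivative, the estimate is $h^{-q}T_F$. Put $\beta=K/N$. We assume the following throughout.

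**(A1)** $S$ is bounded, and $\theta$ is Lipschitz on a fixed open interval $I\subset(0,\frac12)$.

**(A2)** $K\to\infty$, $h\to0$, $\beta/h\to0$ and $Nh\beta^2\to0$.

**(A3)** The point $f$ and the kernel $\kappa$ may depend on $N$. The kernel vanishes outside $[-3,3]$ and has uniformly bounded variation. Each $f_j$ with $w_j\ne0$ lies in $I$, at distance $d_j$ from its complement, and $\min_jd_j/\beta\to\infty$.

Assumption (A2) covers the choice $h=N^{-1/5}$, $K\sim N^{8/15}$ of [13].

Let $V(\eta)$ be the column vector with entries $V_k(\eta)=\sum_n\nu_n^{(k)}e^{-2\pi in\eta}$. We call the tapers *localized* if, for a constant $C_0$,
$$|V(\eta)|^2\le C_0\beta/\eta^2\qquad\text{for } C_0\beta\le|\eta|\le\tfrac12. \tag{1}$$
Define
$$r_{kl}(t)=\sum_n\nu_n^{(k)}\nu_n^{(l)}e^{-2\pi int\Delta},\qquad M_m=\frac{N\Delta}{K^2}\sum_{k,l=1}^K\sum_{t=-N}^{N+1}|r_{kl}(t)|^{2m}.$$
The $M_m$ decrease with $m$. Parseval's identity gives
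$$M_1=\frac N{K^2}\sum_n\omega_n^2\ge1,\qquad \omega_n=\sum_{k\le K}|\nu^{(k)}_n|^2. \tag{2}$$

**Theorem 1.** *For localized tapers and a regular rule, $\mathbf ET_F=T_0+o((Nh)^{-1/2})$ and*
$$Nh\,\mathbf{Var}[T_F]=\|\kappa\|^2\sum_{m\ge1}a_m^2M_m+o(1),$$
*where $\|\kappa\|^2=\int\kappa^2$. If $F'$ is another regular rule, with coefficients $a'_m$, then*
$$Nh\,\mathbf E[(T_F-T_{F'})^2]=\|\kappa\|^2\sum_{m\ge2}(a_m-a_m')^2M_m+o(1).$$

We call $\sum a_m^2M_m$ the *variance factor*. It is at least $1$ by (2).

The proof needs one bound on overlaps. Write $\langle g\rangle$ for the distance from $g$ to the integers, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Frequency integrals without limits are over one period.

**Lemma 1.** *Assume (1). Let $|\chi|\le1$ and $J=\int\chi(\eta)V(\eta)V(\eta-g)^*d\eta$. Then $\|J\|\le1$. If $\langle g\rangle\ge2C_0\beta$, then $\|J\|_{HS}\le C(\beta/\langle g\rangle)^{3/4}$.*

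*Proof.* The first bound follows from $\int VV^*=\mathrm{Id}$ and the Cauchy–Schwarz inequality.

For the second, by symmetry it suffices to integrate over $\langle\eta\rangle\le\langle\eta-g\rangle$. There $\langle\eta-g\rangle\ge\max(\langle g\rangle/2,\langle\eta\rangle)$. By Bessel's inequality, the part with $\langle\eta\rangle\le C_0\beta$ has squared norm at most the integral of $|V(\eta-g)|^2$ over that part, which is $O(\beta^2/\langle g\rangle^2)$. The remaining part has norm at most
$$C\int_{C_0\beta}^{1/2}\frac{\beta\,d\eta}{\eta\max(\langle g\rangle/2,\eta)}\le \frac{C\beta}{\langle g\rangle}\Big(1+\ln\frac{\langle g\rangle}{2C_0\beta}\Big).\qquad\square$$

In particular,
$$\sum_{k,l}|r_{kl}(t)|^2\le CK\min(1,K/|t|)^{3/2}\qquad(|t|\le N+1), \tag{3}$$
so $M_1$ is bounded.

*Proof of Theorem 1.* Only indices with nonzero weight are considered.

*1) Coupling with white noise.* Let $B$ be circular complex white noise on $[-\frac12,\frac12]$. We may take
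$$x_n=2\,\mathrm{Re}\int_0^{1/2}e^{2\pi in\eta}\sqrt{S(\eta)}\,dB(\eta).$$
Define vectors in $\mathbb C^K$ by
$$Y_j=S(f_j)^{-1/2}\big(y_k(f_j)\big)_k,\qquad Z_j=\int V(f_j-\eta)\,dB(\eta).$$
Then $Z_j$ is standard complex normal, $\mathbf EZ_iZ_j^*=r(i-j)$, and
$$Y_j=\int_0^{1/2}\sqrt{S(\eta)/S(f_j)}\;\big[V(f_j-\eta)\,dB(\eta)+V(f_j+\eta)\,d\bar B(\eta)\big].$$
In the last term $\langle f_j+\eta\rangle\ge d_j$. Hence (A1) and (1) give
$$\mathbf E|Y_j-Z_j|^2\le C\int_{|\eta|<d_j}\eta^2|V|^2+C\int_{\langle\eta\rangle\ge d_j}|V|^2\le C(K\beta^2+\beta/d_j). \tag{4}$$
This tends to zero uniformly, because $K\beta^2=(Nh\beta^2)(\beta/h)$.

Let $X\in\{Y_i,Z_i\}$ and $X'\in\{Y_j,Z_j\}$. Since $\overline{V(\eta)}=V(-\eta)$, the matrices $\mathbf EXX'^*$ and $\mathbf EXX'^T$ are bounded multiples of matrices $J$ as in Lemma 1. The respective shifts are $g=f_i-f_j$ and $g=f_i+f_j$. As $\langle f_i+f_j\rangle\ge|f_i-f_j|$, both operator norms are at most
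$$C\min(1,K/|i-j|)^{3/4}. \tag{5}$$

*2) One frequency.* Put $\varepsilon_j=\beta\sqrt K+(\beta/d_j)^{3/4}$, which tends to zero uniformly. We have
$$\mathbf EY_jY_j^*-\mathrm{Id}=\int\big[S(f_j-\eta)/S(f_j)-1\big]V(\eta)V(\eta)^*d\eta .$$
The part with $|\eta|\le C_0\beta$ has operator norm $O(\beta)$. By (1), the rest has trace norm $O(\beta\ln(1/\beta)+\beta/d_j)$. Thus the whole has Hilbert–Schmidt norm $O(\varepsilon_j)$. The same holds for $\mathbf EY_jY_j^T$, by Lemma 1 and $\langle2f_j\rangle\ge2d_j$.

As a real vector, $\sqrt2\,Y_j$ therefore has covariance $\mathrm{Id}+E_j$ with $\|E_j\|_{HS}\le C\varepsilon_j$. The density of the law of $Y_j$ relative to that of $Z_j$ has second moment $\det(\mathrm{Id}-E_j^2)^{-1/2}=1+O(\varepsilon_j^2)$.

Regard $F$ as a function on $\mathbb C^K$ through the squared moduli. For large $N$ and any function $G$, Cauchy–Schwarz yields
$$|\mathbf EF(Y_j)|\le C\varepsilon_jK^{-1/2},\qquad \|G(Y_j)\|_2\le2\|G(Z_j)\|_4. \tag{6}$$
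By equivariance, $T_F-T_0=\sum w_jF(Y_j)$. Since $\sum|w_j|\le C$ and $\sum|w_j|d_j^{-3/4}\le Ch^{-3/4}$,
$$|\mathbf ET_F-T_0|\le C\beta+C(Nh)^{-1/2}(\beta/h)^{1/4}=o((Nh)^{-1/2}).$$

*3) Linearization.* Set $\Lambda(z)=K^{-1}\sum_k\phi(|z_k|^2)$ and $D_j=F(Y_j)-\Lambda(Z_j)$. Given $\delta>0$, choose a mean-zero $\phi_0$ with $\|\phi-\phi_0\|_4\le\delta$ that is a constant plus a smooth function of compact support. Define $\Lambda_0$ from $\phi_0$ in the same way, and write
$$D_j=(F-\Lambda_0)(Y_j)+[\Lambda_0(Y_j)-\Lambda_0(Z_j)]+(\Lambda_0-\Lambda)(Z_j).$$
By regularity and (6), the outer terms have $L^2$ norm at most $(C\delta+o(1))K^{-1/2}$. The middle term is bounded by $C_\delta K^{-1/2}|Y_j-Z_j|$. By (4), $\max_jK\,\mathbf ED_j^2\to0$.

If two centered jointly Gaussian vectors have largest canonical correlation $\varrho$, even functions of them have correlation at most $\varrho^2$ in modulus. This follows from the Hermite expansion in canonical coordinates, which has no terms of degree one. Here $\varrho$ obeys the bound (5), because the marginal real covariances are close to $\frac12\mathrm{Id}$. Applying this to the four terms of $\mathbf{Cov}[D_i,D_j]$ gives
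$$|\mathbf{Cov}[D_i,D_j]|\le K^{-1}\min\{o(1),\,C(K/|i-j|)^{3/2}\}.$$
The sum over $i$ tends to zero uniformly in $j$. Since $\sum w_j^2=O(1/(Nh))$, this and the bias bound give
$$T_F-T_0=\sum_jw_j\Lambda(Z_j)+o_{L^2}((Nh)^{-1/2}). \tag{7}$$

*4) The linear term.* For jointly circular standard normal variables $z,z'$ with correlation $r$, Kibble's formula [9] states that $\mathbf EL_m(|z|^2)L_{m'}(|z'|^2)=\delta_{mm'}|r|^{2m}$. Therefore
$$c(t):=\mathbf{Cov}[\Lambda(Z_{j+t}),\Lambda(Z_j)]=K^{-2}\sum_ma_m^2\sum_{k,l}|r_{kl}(t)|^{2m}.$$
Bounded variation of $\kappa$ implies
$$\frac h\Delta\sum_jw_jw_{j+t}=\|\kappa\|^2+O\Big(\min\Big(1,\frac{1+|t|}{Nh}\Big)\Big).$$
Multiply by $N\Delta\,c(t)$ and sum over $-N\le t\le N+1$. By (3) the error is $O((\beta/h)^{1/2})$, which proves the variance formula. For the last assertion, subtract the two representations (7) and repeat this step with $\phi-\phi'$. $\square$

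Call two rules *equivalent* if $Nh\,\mathbf E[(T_F-T_{F'})^2]\to0$.

**Corollary.** *Let the tapers be localized and let $\|\kappa\|$ stay away from zero. If $M_2\to0$, all regular rules are equivalent. Otherwise no two regular rules with different influence functions are equivalent.*

*Proof.* For $m\ge2$ we have $M_m\le M_2$. Hölder's inequality gives $M_2^{m-1}\le M_1^{m-2}M_m$, and $M_1$ is bounded. $\square$

## §3. Sinusoidal tapers

The sinusoidal tapers [11] are $\nu_n^{(k)}=2\sqrt\Delta\,\sin(2\pi kn\Delta)$. Each eigenspectrum is a multiple of the squared difference of two Fourier coefficients. The smoothed geometric mean is thus a sum over pairs of coefficients. It gains efficiency in the same way as the Hodges–Lehmann estimate of location [6].

Put
$$\rho_m=\frac12+\sum_{t=1,3,5,\dots}\Big(\frac2{\pi t}\Big)^{2m},$$
so that $\rho_1=1$, $\rho_2=2/3$ and $\rho_3=17/30$.

**Theorem 2.** *The sinusoidal tapers are localized. The variance factor of a regular rule tends to*
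$$\mathcal V=\sum_{m\ge1}4^{1-m}\rho_ma_m^2\le1+\frac{v-1}6 .$$
*It equals $1$ only when $\phi(x)=x-1$. For the geometric mean, with $\mathrm{Li}_2(x)=\sum_{m\ge1} x^m/m^2$,*
$$\mathcal V=2\,\mathrm{Li}_2(\tfrac14)+4\sum_{t=1,3,5,\dots}\mathrm{Li}_2\Big(\frac1{\pi^2t^2}\Big)=1.0462\ldots$$

*Proof.* Extend $\nu=\nu^{(k)}$ by zero. The sequence $\nu_{n+1}+\nu_{n-1}-2\cos(2\pi k\Delta)\nu_n$ vanishes except at $n=0$ and $n=N+1$, where it is $O(kN^{-3/2})$. Taking Fourier transforms gives $|V_k(\eta)|\le CkN^{-3/2}\eta^{-2}$ for $\beta\le|\eta|\le\frac12$. This implies (1).

Let $d(t)=(N+1)^{-1}\sum_{n=0}^Ne^{-2\pi int\Delta}$. Then
$$r_{kl}(t)=\tfrac12\big[d(t-k+l)+d(t+k-l)-d(t-k-l)-d(t+k+l)\big].$$
We have $d(0)=1$. For $0<|t|\le N+1$, $d(t)$ vanishes when $t$ is even, and $|d(t)|\le1/|t|$. For fixed odd $t$, $|d(t)|\to2/(\pi|t|)$.

Truncating $d$ to $|t|\le L$ changes it by $O(L^{-1/2})$ in $\ell^{2m}$ over a period. For large $N$, the four truncated translates have disjoint supports whenever $\min(k,l,|k-l|)>L$. This excludes only $O(KL)$ pairs, and every $r_{kl}$ has bounded $\ell^{2m}$ norm. Letting $N\to\infty$ and then $L\to\infty$, we obtain
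$$M_m\to\tfrac12\cdot4\cdot4^{-m}\cdot2\rho_m=4^{1-m}\rho_m.$$
Dominated convergence in $m$ gives the formula for $\mathcal V$. The other assertions follow from $0<4^{1-m}\rho_m\le1/6$ for $m\ge2$, and from $a_m=-1/m$ for the geometric mean. $\square$

For the median, the series is $1+0.0712+0.0053+0.0003+\cdots\approx1.077$.

## §4. Slepian tapers

The Slepian tapers [14, 15] are the eigenvectors of the $N\times N$ matrix
$$P_{nn'}=\int_{-W}^We^{2\pi i(n-n')\eta}d\eta,$$
ordered by their concentrations $1>\lambda_1>\lambda_2>\dots>0$.

**Theorem 3.** *Use the first $K$ Slepian tapers, with $K\sim2NW$ and $\lambda_K\ge\frac12$. These tapers are localized, $M_1\to1$, and $M_2\to0$. Consequently all regular rules are equivalent, and each has limiting variance factor $1$.*

A sinusoidal taper occupies two horizontal lines in the time-frequency plane, so a frequency shift can align half of one taper with half of another. A Slepian taper occupies a curve, and shifted curves typically meet at only finitely many points. We make this precise with weak limits, following the idea of semiclassical measures [4].

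Put
$$s_n=\frac{2n-N-1}N,\qquad A(s)=1-s^2,\qquad A_n=A(s_n+1/N),\qquad\alpha=2\sin\pi W.$$
Then $A_0=A_N=0$, $\alpha\to0$ and $N\alpha\sim\pi K\to\infty$.

Slepian [14] showed that $\nu^{(k)}$ is the eigenvector for the $k$th largest eigenvalue of a symmetric tridiagonal matrix $\mathbf T$. Its entries are $\mathbf T_{nn}=(Ns_n/2)^2\cos2\pi W$ and $\mathbf T_{n,n+1}=n(N-n)/2$. The matrix $2(1-N^{-2})\mathrm{Id}-8N^{-2}\mathbf T$ has the quadratic form
$$\sum_nA_n(u_{n+1}-u_n)^2+\alpha^2\sum_ns_n^2u_n^2 .$$
Write its $k$th smallest eigenvalue as $\alpha^2\mu_k$. On unit vectors in the span of the first $K$ sinusoidal tapers, the form is at most $(\pi K/N)^2+\alpha^2$. By the minimax principle, $0\le\mu_k\le3$ for $k\le K$ and large $N$.

For $u=\nu^{(k)}$, extended by zero, the eigenvalue equation becomes
$$A_n(u_{n+1}-u_n)=\alpha z_n,\qquad z_n-z_{n-1}=-\alpha g_nu_n,\qquad g_n=\mu_k-s_n^2. \tag{8}$$
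The first equation defines $z$. We have $z_0=z_N=0$ and $\sum z_n^2\le\mu_k$.

**Lemma 2.** *Under the hypotheses of Theorem 3, let $k,l\le K$ and $t$ depend on $N$ along a subsequence. Suppose that $2\pi t\Delta/\alpha$ has a finite limit $\tau\notin\{0,\pm2\}$, and that $\sum_n|\nu_n^{(k)}|^2\delta_{s_n}$ converges weakly to a measure $\sigma$ on $[-1,1]$. Then*
$$\limsup|r_{kl}(t)|^2\le\sigma(\{-1,0,1\}).$$

*Proof.* Pass to a subsequence that realizes the upper limit, on which $\mu_k\to\mu$, $\mu_l\to\tilde\mu$, and all the bounded measures below converge weakly. Let $\sigma_z$ be the limit of $\sum z_n^2\delta_{s_n}$. Put $g(s)=\mu-s^2$ and $Q=Ag$, and let $\zeta$ be a smooth test function.

*1) The measure $\sigma$ has no atoms outside $\{-1,0,1\}$.* Put $p_n=A_nu_nu_{n+1}=A_nu_n^2+\alpha u_nz_n$. Equations (8) give two exact identities:
$$A_n(u_{n+1}z_n-u_nz_{n-1})=\alpha(z_n^2-A_ng_nu_n^2),$$
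$$z_n^2-z_{n-1}^2=-g_n\big[p_n-p_{n-1}-(A_n-A_{n-1})u_n^2\big].$$
Multiply the first by $\zeta(s_n)/\alpha$ and sum. Summation by parts shows that the left side is $O(1/(N\alpha))$. Hence $\sigma_z=Q\sigma$.

Multiply the second by $N\zeta(s_n)/2$ and sum by parts. There are no boundary terms, and $\sum p_n\delta_{s_n}\to A\sigma$. In the limit,
$$-\int\zeta'\,d\sigma_z=\int\big[(\zeta g)'A+\zeta gA'\big]d\sigma .$$
Combining the two relations gives
$$\int(2\zeta'Q+\zeta Q')\,d\sigma=0. \tag{9}$$

Fix $s_*$ and a smooth compactly supported $\chi$ with $\chi(0)=\chi'(0)=1$. If $Q(s_*)\ne0$, take $\zeta=\epsilon\chi((s-s_*)/\epsilon)$ in (9). Dominated convergence as $\epsilon\to0$ gives $\sigma(\{s_*\})=0$.

If $Q(s_*)=0$, take $\zeta=\chi((s-s_*)/\epsilon)$. Then $\zeta'Q$ is bounded and tends to zero pointwise, so $Q'(s_*)\sigma(\{s_*\})=0$. Atoms can therefore occur only at multiple zeros of $Q=(1-s^2)(\mu-s^2)$. These lie in $\{-1,0,1\}$.

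*2) The overlap is carried by a finite set.* Let $U_n=(u_n,z_n)^T$. Uniformly for $s_n$ in compact subsets of $(-1,1)$, (8) gives
$$U_{n+1}=\big(\mathrm{Id}+\alpha G(s_n)+o(\alpha)\big)U_n,\qquad G=\begin{pmatrix}0&1/A\\-g&0\end{pmatrix}.$$
Define $\tilde U_n$ and $\tilde G$ in the same way from $\nu^{(l)}$, and set $X_n=e^{-2\pi int\Delta}\,U_n\otimes\tilde U_n$. Then $\sum|X_n|\le4$, and on the same compact sets
$$X_{n+1}-X_n=\alpha\big(H(s_n)+o(1)\big)X_n,\qquad H=G\otimes\mathrm{Id}+\mathrm{Id}\otimes\tilde G-i\tau\,\mathrm{Id} .$$
Let $\mathbf m$ be the limit of $\sum X_n\delta_{s_n}$. Multiply the last equation by $\zeta(s_n)/\alpha$, with $\zeta$ supported in $(-1,1)$, and sum by parts. The left side is again $O(1/(N\alpha))$. Thus $H\mathbf m=0$ on $(-1,1)$.

The eigenvalues of $G$ are $\pm ib$, with $b^2=1-(1-\mu)/A$. Those of $\tilde G$ are $\pm i\tilde b$, defined likewise. Hence
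$$\det H=\prod_{\pm,\pm}(\tau\pm b\pm\tilde b)=\tau^2(\tau^2-4)+\frac{2\tau^2(2-\mu-\tilde\mu)}{A}+\frac{(\mu-\tilde\mu)^2}{A^2}.$$
This is a polynomial in $1/A$ with nonzero constant term. So $\mathbf m$ is supported on a finite set $E\subset[-1,1]$.

*3) Conclusion.* Let $m_1$ be the first component of $\mathbf m$. Then $r_{kl}(t)\to m_1([-1,1])=m_1(E)$. Cauchy–Schwarz, applied before the limit, gives $|\int\zeta\,dm_1|^2\le\int\zeta^2d\sigma$. Let $\zeta$ tend boundedly to the indicator of $E$. By step 1,
$$|m_1(E)|^2\le\sigma(E)\le\sigma(\{-1,0,1\}).\qquad\square$$

*Proof of Theorem 3.* The first two assertions follow by comparison with the eigenvalue-weighted sum over all tapers, as in [1]. For $2W\le|\eta|\le\frac12$,
$$|V(\eta)|^2\le2\sum_{k=1}^N\lambda_k|V_k(\eta)|^2=2\int_{-W}^W\frac{\sin^2\pi N(\eta-\eta')}{\sin^2\pi(\eta-\eta')}\,d\eta'\le\frac{CW}{\eta^2}.$$
This proves (1). In the same way, $\omega_n\le2P_{nn}=4W$. By Parseval's identity,
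$$\operatorname{tr}(P-P^2)\le\sum_{t\ne0}\min(|t|,N)\min(2W,1/|t|)^2=O(\ln NW). \tag{10}$$
The trace norm of the difference between $P$ and the projection onto the $K$ tapers bounds the $\ell^1$ norm of its diagonal. So
$$\sum_n|\omega_n-2W|\le2\sum_{k\le K}(1-\lambda_k)+2NW-K=o(K),$$
where we used (10) and $1-\lambda_k\le2\lambda_k(1-\lambda_k)$. Hence $\sum\omega_n^2=2WK+o(WK)$, and $M_1\to1$.

To bound $M_2$, fix a small $\delta>0$. Call $k$ *bad* if $\nu^{(k)}$ has energy greater than $\delta$ on the $s_n$ within distance $\delta^2$ of $\{-1,0,1\}$. Since $\omega_n\le4W$, there are $O(\delta K)$ bad indices for large $N$. Their contribution to $M_2$ is at most
$$\frac N{K^2}\sum_{k\text{ bad}}\sum_n|\nu_n^{(k)}|^2\omega_n=O(\delta).$$

Put $\tau_t=2\pi t\Delta/\alpha=(1+o(1))\,t/K$. Call $t$ *exceptional* if $|\tau_t|>1/\delta$ or if $\tau_t$ is within $\delta$ of $\{0,\pm2\}$. By (3), these lags contribute $O(\sqrt\delta)+o(1)$.

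Over all remaining triples $(k,l,t)$, the maximum of $|r_{kl}(t)|^2$ is at most $\delta+o(1)$. Otherwise a subsequence would satisfy the hypotheses of Lemma 2 with $\sigma(\{-1,0,1\})\le\delta$ and violate its conclusion. These triples contribute at most $(\delta+o(1))M_1$.

Thus $\limsup M_2\le C\sqrt\delta$ for every small $\delta$, so $M_2\to0$. Theorem 1 completes the proof. $\square$

The family of all tapers with $\lambda_k\ge\frac12$ qualifies in Theorem 3. For that family, $|K-2NW|\le2\operatorname{tr}(P-P^2)$, and (10) applies.

## §5. Discontinuities and large spectral range

An end of $I$ may be a jump of $S$, or one of the points $0$ and $\frac12$. To satisfy (A3), start the support of a boundary kernel at distance $\sqrt{\beta h}$ from that end. This distance is $o(h)$, so for the polynomial boundary kernels of [13] it changes the norm and moments by $o(1)$. Theorems 2 and 3 then apply with the same variance factors.

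When the spectral range grows with $N$, the order of the operations matters again. The last few Slepian tapers leak. The usual remedies for the arithmetic mean are to downweight them [15] or to discard them [8]. In the following range, the geometric mean and the median need neither remedy.

**Theorem 4.** *Use the tapers of Theorem 3. Add to the data an independent zero-mean stationary Gaussian series with spectral density $S_1\le R$, where $S_1$ and $R\ge1$ may depend on $N$. Suppose that $S_1$ vanishes within distance $W$ of every $f_j$ with $w_j\neq0$.*

*(a) If $\ln N\,\ln^2(RN)=o(K/\sqrt{Nh})$, the smoothed geometric mean changes by $o((Nh)^{-1/2})$ in $L^2$. The same holds for the median if $\ln N\,\ln(RN)=o(K/\sqrt{Nh})$.*

*(b) Suppose that all tapers with $\lambda_k\ge\frac12$ are used, that $K\ge\sqrt N$, and that $\kappa\ge0$ with $\int\kappa=1$. Then there is such an $S_1$, with $R=N^8$, for which the estimate based on the arithmetic mean tends to $+\infty$ in probability.*

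Both parts apply with $R=N^8$ when $h=N^{-1/5}$ and $K\sim N^{8/15}$.

*Proof.* Fix $j$ and write $y=y_k(f_j)$. Let $e$ be the corresponding coefficient of the added series. Then $\mathbf E|e|^2\le R(1-\lambda_k)$.

(a) Karnik, Romberg and Davenport [7] prove that, for $0<\epsilon\le\frac14$, at most $C\ln N\ln(1/\epsilon)$ of the $\lambda_k$ lie in $(\epsilon,1-\epsilon)$, with $C$ absolute. Take $\epsilon=N^{-16}/R$. Then $\mathbf E|e|^2\le N^{-16}$ for all but $K_1\le C\ln N\ln(RN)$ of our tapers.

Let $\delta_k=\ln|y+e|^2-\ln|y|^2$. We have
$$|\delta_k|\le2\ln(1+|e|/|y|)+2\ln(1+|e|/|y+e|).$$
By step 2 of the proof of Theorem 1, $y$ has a uniformly bounded planar density. By independence, so does $y+e$. Hence $\mathbf E|y|^{-1}$ and $\mathbf E|y+e|^{-1}$ are bounded.

The inequality $\ln(1+x)\le4x^{1/4}$ and Cauchy–Schwarz now give $\|\delta_k\|_2\le C\|e\|_2^{1/4}$. This is $O(N^{-2})$ outside the $K_1$ exceptional tapers. For those tapers, use $\ln(1+x)\le\frac12\ln R+\ln(1+x/\sqrt R)$ to get $\|\delta_k\|_2\le2\ln R+C$. The logarithm of the geometric mean therefore changes by
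$$O\big(N^{-2}+K_1\ln(RN)/K\big)\quad\text{in } L^2.$$

For the median, put $m=\lceil K/2\rceil$, and let $\ell_{(i)}$ be the ordered log-eigenspectra of the original series. The change is at most $\ell_{(m+K_1)}-\ell_{(m-K_1)}$ plus the sum of the nonexceptional $|\delta_k|$. That sum is $O(1/N)$ in $L^2$.

Exponential spacings are independent, and $K_1=o(K)$. By (6), the first term has $L^2$ norm at most
$$2\,\|\xi_{(m+K_1)}-\xi_{(m-K_1)}\|_4\;\|1/\xi_{(m-K_1)}\|_4\le CK_1/K.$$
Since $\sum|w_j|\le C$, part (a) follows.

(b) We have $2\lambda^2-\lambda\le\mathbf 1\{\lambda\ge\frac12\}$ on $[0,1]$. Also $P_{11}=2W$, and Parseval's identity gives $(P^2)_{11}\ge W+2W^2-1/(\pi^2(N-1))$. Thus, for large $N$,
$$\omega_1\ge4W^2-\frac2{\pi^2(N-1)}\ge\frac1{2N}.$$
Some taper therefore has $|\nu_1^{(k)}|\ge1/N$.

Let $S_1$ vanish within distance $1/40$ of $\pm f$ modulo $1$, and equal $R=N^8$ elsewhere. Choose an integer $m$ with $2N\le2^m<4N$, and put
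$$\Phi(\eta)=\big[(1-e^{2\pi i(\eta-f)})(1-e^{2\pi i(\eta+f)})\big]^m.$$
Then $|\Phi|\le2^{-m}$ where $S_1=0$, and $|\Phi|\le4^m$ everywhere. The coefficient of $e^{2\pi i\eta}$ in $V_k(f_j-\eta)\Phi(\eta)$ has modulus $|\nu_1^{(k)}|$. Hence
$$1/N\le2^{-m}+4^m(\mathbf E|e|^2/R)^{1/2},$$
which gives $\mathbf E|e|^2\ge N^2/1024$ for every $j$.

The arithmetic rule at $f_j$ is at least $\ln|y+e|^2-\ln K$. For any nonzero centered complex Gaussian variable $X$, circular or not, $\ln|X|^2-\ln\mathbf E|X|^2$ has $L^2$ norm bounded by an absolute constant. The weights are nonnegative and their sum tends to $1$. So $T_F\ge(1+o(1))\ln N-O_P(1)$. $\square$

## §6. Summary

Under (A1)–(A3), with localized tapers, the variance factor of a regular rule after smoothing is $\sum a_m^2M_m$. The rule enters only through the $a_m$, and the tapers only through the $M_m$.

For sinusoidal tapers, smoothing removes at least five sixths of the excess variance of every regular rule. Taking logarithms first costs $4.6\%$ in variance, compared with $64\%$ at one frequency. For the Slepian tapers of Theorem 3, the whole excess disappears in the limit. The geometric mean and the median then also tolerate leakage that makes the arithmetic mean inconsistent.

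These results are limits as $K\to\infty$, with a deterministic halfwidth. The diagonal terms give $M_2\ge N\Delta/K$, and the proof of Theorem 3 supplies no matching upper rate.
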